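\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.9in,textheight=8.4in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumption}{Assumption}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\epsilon}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\title{On the Optimality Inequality and Equation for Average Cost Markov Decision Processes under Small Perturbations of Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{The average-cost optimality inequality can be solvable when the optimality equation is not. This paper shows that this gap cannot persist under small bounded Borel perturbations of the costs. Consider a Markov Decision Process with Borel state and action spaces and with one-step costs bounded below. Suppose that the inequality holds with the vanishing-discount constant, and continues to hold after every sufficiently small nonnegative perturbation that leaves this constant unchanged. Then the equation, written with an infimum over actions, has a solution. No continuity, compactness, equicontinuity, recurrence, or Lyapunov condition is assumed. Consequently, the inequality holds in a neighborhood of a cost function if and only if the equation does. For setwise continuous transition probabilities and costs that are inf-compact in the action, we give a necessary and sufficient condition for this property, and the infimum is attained. An example shows that continuous perturbations do not suffice. The results are applied to multi-product inventory control with nonconvex costs.}
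\end{abstract}

\section{Introduction}

Optimal policies for infinite-state Markov Decision Processes (MDPs) with average costs are usually obtained from the average-cost optimality inequality (ACOI). This inequality holds under standard continuity assumptions whenever the discounted relative value functions are pointwise bounded; see Sennott~\cite{Sen}, Sch\"al~\cite{Sch}, and Feinberg et al.~\cite{FKZ}. Cavazos-Cadena~\cite{CC91} showed that the same assumptions do not yield the average-cost optimality equation (ACOE).

Theorems on the ACOE therefore contain additional hypotheses. Hern\'andez-Lerma and Lasserre~\cite[Theorem 5.5.4]{HLL} assume that the relative value functions are equicontinuous and have an integrable majorant. Feinberg and Liang~\cite{FL} carried this result from setwise to weakly continuous transition probabilities and verified its hypotheses for inventory control with setup costs. Weaker hypotheses of this kind are given in Feinberg et al.~\cite{FKL,FKP}. Other approaches use geometric ergodicity (Ja\'skiewicz and Nowak~\cite{JN}), positive Harris recurrence (Costa and Dufour~\cite{CD}), or near-monotone costs and a small set (Arapostathis and Borkar~\cite{AB}).

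This paper shows that the ACOE follows from the ACOI alone, provided that the ACOI survives small changes of the costs. If the ACOE has no solution, then an arbitrarily small nonnegative Borel perturbation of the costs makes the ACOI unsolvable without changing the constant in it. This holds for every Borel MDP in which the costs are bounded below and this constant is finite. Thus, in the uniform norm, the costs for which the ACOI holds and the costs for which the ACOE holds form two sets with the same interior. For setwise continuous models with costs inf-compact in the action, we describe this interior exactly. In the general model the ACOE is understood with an infimum over actions. We do not claim that its solution is continuous or is a limit of discounted relative values.

The closest earlier results concern necessary conditions. Fern\'andez-Gaucherand et al.~\cite{FAM} proved that a bounded solution of the ACOE forces the relative values to be bounded. For denumerable models with restrictions on the chain structure, Cavazos-Cadena~\cite{CC88,CC89} derived recurrence conditions of Doeblin type from the existence of bounded solutions for all bounded rewards. Akian et al.~\cite{AGH} characterized finite-state games whose ergodic equation is solvable for all state-dependent perturbations of the payoffs. The idea of testing a model by varying its costs comes from these works. Here the costs and solutions may be unbounded, only a neighborhood of one cost function is tested, and only the inequality is assumed. The proofs use several classical tools: drift estimates for hitting times (Meyn and Tweedie~\cite{MT}), gliding hump constructions, and monotone iteration of a supersolution.

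Section~\ref{s:model} introduces the model. Section~\ref{s:main} derives the ACOE from the stability of the ACOI. Section~\ref{s:set} gives the necessary and sufficient condition for setwise continuous models. Section~\ref{s:inv} treats inventory control.

\section{Model definition}\label{s:model}

The state space $\X$ and the action space $\A$ are Borel subsets of Polish spaces. The one-step cost $c:\X\times\A\to\R\cup\{+\infty\}$ is Borel and bounded below, and $q(dy|x,a)$ is a Borel transition kernel. Infeasible actions have infinite cost. Policies are universally measurable and may be randomized and history-dependent, as in Bertsekas and Shreve~\cite{BS}. We write $\PR_x^\pi$ and $\E_x^\pi$ for the probability and expectation under a policy $\pi$ with initial state $x$, and $I_B$ for the indicator of $B$. Adding a constant to the costs does not affect our statements, so we always assume that $c\ge1$.

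For $\a\in[0,1)$ and a Borel set $B\subseteq\X$, let $\tau_B:=\inf\{t\ge0:x_t\in B\}$ and
\[
v_\a(x):=\inf_\pi\E_x^\pi\sum_{t=0}^\infty\a^tc(x_t,a_t),\qquad
r_B(x):=\inf_\pi\E_x^\pi\sum_{t<\tau_B}c(x_t,a_t).
\]
If two costs, both at least $1$, differ by a bounded function, then their functions $r_B$ agree up to a factor that is bounded uniformly in $B$ and $x$. The average cost of a policy is $w^\pi(x):=\limsup_{n}n^{-1}\E_x^\pi\sum_{t<n}c(x_t,a_t)$. For $u$ bounded below, put
\[
Qu(x,a):=\int_\X u(y)q(dy|x,a),\qquad Tu(x):=\inf_{a\in\A}[c(x,a)+Qu(x,a)].
\]

A function $u$ is \emph{lower semianalytic} (l.s.a.) if all sets $\{u<\lambda\}$ are analytic. We use the following facts from \cite[Lemma 7.30, Propositions 7.47, 7.48, 7.50, and Chapter 9]{BS}.
\begin{enumerate}[(a)]
\item L.s.a.\ functions are universally measurable. Their sums, positive multiples, and countable suprema and infima are l.s.a.
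\item If $u$ is l.s.a.\ and bounded below, then so is $Tu$. For each $\delta>0$ there is a universally measurable $\phi:\X\to\A$ with $c(x,\phi(x))+Qu(x,\phi(x))\le Tu(x)+\delta$ for all $x$. We call $\phi$ a \emph{$\delta$-selector} for $u$. If the infimum is attained for all $x$, one can take $\delta=0$.
\item The functions $v_\a$ and $r_B$ are l.s.a., $v_\a=T(\a v_\a)$, and $r_B=Tr_B$ outside $B$. In both problems, for each $\delta>0$ some nonrandomized Markov policy is $\delta$-optimal from all states.
\end{enumerate}
Concatenation of policies gives, for Borel sets $B$ and $C$,
\begin{equation}\label{e:tri}
r_B(x)\le r_C(x)+\sup_{y\in C}r_B(y),\qquad x\in\X.
\end{equation}

Let $m_\a:=\inf_xv_\a(x)$ and $\rho_\a:=(1-\a)m_\a$. The function $\rho_\a$ is nondecreasing. Indeed, let $\beta<\a$, $m_\a<\infty$, and $k:=(\a-\beta)m_\beta/(1-\a)$. Then $v_\beta+k\le T(\a(v_\beta+k))$ and $v_\beta+k\le v_\a+k$. Iterating the map $u\mapsto T(\a u)$ gives $v_\beta+k\le v_\a+\a^nk$ for all $n$, and hence $\rho_\beta\le\rho_\a$. Define
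\[
w=w(c):=\lim_{\a\uparrow1}\rho_\a .
\]
\emph{Throughout the paper $w<\infty$.} By the Abelian inequality, $w\le w^\pi(x)$ for all $\pi$ and $x$, so it suffices that one average cost be finite. The discounted relative value function $u_\a:=v_\a-m_\a$ satisfies
\begin{equation}\label{e:disc}
\rho_\a+u_\a=T(\a u_\a)\le Tu_\a .
\end{equation}

\begin{definition}
The ACOI holds for $c$ if $w+u\ge Tu$ on $\X$ for some real-valued l.s.a.\ function $u$ that is bounded below. The ACOE holds for $c$ if $w+u=Tu$ on $\X$ for some such function. The function $u$ is called a solution.
\end{definition}

Let $h\ge0$ solve the ACOI, and let $\pi$ use a $\delta2^{-t-1}$-selector for $h$ at time $t$. Summation and Abel's formula give, for all $t$ and $\a$,
\begin{equation}\label{e:greedy}
\begin{split}
\E_x^\pi\Big[\sum_{i<t}c(x_i,a_i)+h(x_t)\Big]&\le h(x)+\delta+tw,\\
\E_x^\pi\sum_{i=0}^\infty\a^ic(x_i,a_i)&\le h(x)+\delta+\frac{w}{1-\a}.
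\end{split}
\end{equation}
In particular, $w$ is then the optimal average cost from every state.

We recall two assumptions from \cite{FKZ,FL}. They are not imposed unless stated.

\begin{assumption}[\textbf{W*}]
The function $c$ is inf-compact (has compact sublevel sets) on $K\times\A$ for every compact $K\subseteq\X$, and $q$ is weakly continuous on $\X\times\A$.
\end{assumption}

\begin{assumption}[\textbf{B}]
(i) $w^\pi(x)<\infty$ for some $\pi$ and $x$; (ii) $\sup_{\a<1}u_\a(x)<\infty$ for all $x$.
\end{assumption}

Together they imply the ACOI \cite[Theorem 4 and Corollary 2]{FKZ}.

The \emph{occupation measure} of a discount factor $\a$, an initial state $y$, and a policy $\pi$ is
\[
\mu(\cdot):=(1-\a)\sum_{t=0}^\infty\a^t\,\PR_y^\pi\big((x_t,a_t)\in\cdot\,\big).
\]
We write $\mu(f)$ for $\int f\,d\mu$, and $\mu(B)$ for $\mu(B\times\A)$ if $B\subseteq\X$. Note that $\mu(c)\ge\rho_\a$. A sequence of occupation measures $\mu_k$ is \emph{minimizing} if its discount factors tend to $1$ and $\mu_k(c)\to w$. Such sequences exist for every cost. Therefore, for a bounded Borel $f\ge0$,
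\begin{equation}\label{e:neutral}
w(c+f)=w(c)\iff\mu_k(f)\to0\ \text{ for some minimizing sequence }\{\mu_k\}.
\end{equation}

\begin{definition}
Let $\e\in(0,1)$. A Borel set $B\subseteq\X$ is $\e$-sustainable if some occupation measure $\mu$ with discount factor at least $1-\e$ satisfies $\mu(c)\le w+\e$ and $\mu(B)\ge1-\e$. Such a measure is called a witness for $B$. The set $B$ is sustainable if $w(c+I_{\X\setminus B})=w(c)$.
\end{definition}

By \eqref{e:neutral}, a set is sustainable if and only if it is $\e$-sustainable for every $\e$.

\section{Average cost optimality equation}\label{s:main}

We perturb the model by charging a small additional cost for each transition. For $\eta>0$, let $\F_\eta$ be the set of functions
\[
f(x,a)=\int_\X\psi(x,y)\,q(dy|x,a),\qquad \psi:\X\times\X\to[-\eta,\eta]\ \text{ Borel}.
\]
This set contains all Borel functions of the state that are bounded by $\eta$. A perturbation $f$ is \emph{neutral} if $f\ge0$ and $w(c+f)=w(c)$. In particular, $f=0$ is neutral.

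\begin{assumption}[\textbf{N}]
There is $\eta>0$ such that the ACOI holds for $c+f$ for every neutral $f\in\F_\eta$.
\end{assumption}

The following accessibility property links Assumption (\textbf{N}) to the ACOE.

\begin{assumption}[\textbf{A}]
There are $\e\in(0,1)$ and a Borel set $C\subseteq\X$ such that
\begin{enumerate}[(i)]
\item $C$ intersects every $\e$-sustainable set;
\item $r_C(x)<\infty$ for all $x\in\X$;
\item $R:=\sup\{r_B(x):x\in C,\ B\text{ is $\e$-sustainable}\}<\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:main}
Assumption (\textbf{N}) implies that the ACOE holds for $c$. More precisely:
\begin{enumerate}[(i)]
\item Assumption (\textbf{A}) implies Assumption (\textbf{B})(ii). If, in addition, the ACOI holds for $c$, then the ACOE holds for $c$.
\item Assumption (\textbf{N}) implies Assumption (\textbf{A}).
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:int}
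If the ACOI holds for $c+f$ for all $f\in\F_\eta$, then the ACOE holds for $c+f$ for all $f\in\F_{\eta'}$ with $\eta'<\eta$. In the space of all bounded Borel functions $f$ on $\X\times\A$ with the uniform norm, the sets
\[
\{f:\text{the ACOI holds for }c+f\}\quad\text{and}\quad\{f:\text{the ACOE holds for }c+f\}
\]
have the same interior.
\end{corollary}

\begin{proof}
If $f\in\F_{\eta'}$, or if $f$ is an interior point of the first set, then $c+f$ satisfies Assumption (\textbf{N}). The second set is contained in the first.
\end{proof}

The proof of Theorem~\ref{t:main}(i) relies on three lemmas.

\begin{lemma}\label{l:level}
Let $\e\in(0,1)$ and $\gamma\in[1-\e/2,1]$. Let $u:\X\to[0,\infty]$ be l.s.a., $\inf u=0$, and $T(\gamma u)\le w+u$. Then $\{u\le L_\e\}$ contains an $\e$-sustainable set, where $L_\e:=(2w+3)/\e^2$.
\end{lemma}

\begin{proof}
Let $\beta:=1-\e$, let $\phi$ be an $\e/2$-selector for $\gamma u$, and choose $y$ with $u(y)\le1/2$. The numbers $c_t:=\E_y^\phi c(x_t,a_t)$ and $U_t:=\E_y^\phi u(x_t)$ satisfy $c_t+\gamma U_{t+1}\le U_t+w+\e/2$, so they are finite. Multiplying by $\beta^t$ and summing, we obtain
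\[
\sum_{t\ge0}\beta^tc_t+(\gamma-\beta)\sum_{t\ge0}\beta^tU_{t+1}\le\frac12+\frac{w+\e/2}{\e}=\frac{w+\e}{\e}.
\]
Since $\gamma-\beta\ge\e/2$, the occupation measure $\mu$ of $(\beta,y,\phi)$ satisfies $\mu(c)\le w+\e$ and $\mu(u)\le\e/2+2(w+\e)/\e\le\e L_\e$. By Markov's inequality, $\mu(u\le L_\e)\ge1-\e$. Take a Borel subset of $\{u\le L_\e\}$ with the same measure.
\end{proof}

\begin{lemma}\label{l:return}
For each $\e\in(0,1)$ there is a constant $K_\e$, depending only on $\e$ and $w$, with the following property. Let a Borel set $C$ intersect every $\e$-sustainable set, let $h\ge0$ solve the ACOI, and let $\phi$ be a $\delta$-selector for $h$ with $\delta\le\e/2$. Then, for all $x$,
\[
\E_x^\phi\tau_C\le\E_x^\phi\sum_{t<\tau_C}c(x_t,a_t)\le h(x)+(w+\delta)\E_x^\phi\tau_C\le K_\e(h(x)+1).
\]
In particular, $r_C\le K_\e(h+1)$.
\end{lemma}

\begin{proof}
Let $P$ and $c_\phi$ be the transition operator and the one-step cost of $\phi$, so that
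\begin{equation}\label{e:sel}
c_\phi+Ph\le h+w+\delta .
\end{equation}
Put $\beta:=1-\e$, $M:=(w+\e)/\e$, and $s:=\sum_{t\ge0}\beta^tP^t(c_\phi+MI_C)$. By \eqref{e:sel}, $s\le h+N$, where $N:=(w+1+M)/\e$.

If $\mu$ is the occupation measure of $(\beta,x,\phi)$, then $\e s(x)=\mu(c)+M\mu(C)\ge w+\e$, because otherwise $\mu$ would be a witness for $\X\setminus C$. Since $s=c_\phi+MI_C+\beta Ps$, outside $C$ we have
\[
Ps=s-c_\phi+\e Ps\ge s-c_\phi+w+\e .
\]
Thus $\ell:=h+N-s$ satisfies $0\le\ell\le h+N$, and $P\ell\le\ell-\e/2$ outside $C$. Summing this inequality up to $\tau_C\wedge n$ and letting $n\to\infty$ gives $\E_x^\phi\tau_C\le2(h(x)+N)/\e$. This proves the last inequality of the lemma. The middle one follows from \eqref{e:sel} in the same way, and the first one from $c\ge1$.
\end{proof}

\begin{lemma}\label{l:cut}
Let $\tilde u:\X\to[0,\infty]$ be l.s.a.\ with $T\tilde u\le w+\tilde u$. Suppose that $\tilde u\le L$ on a Borel set $B$ and that $r_B$ is finite. Then $h:=\min\{\tilde u,L+r_B\}$ is a nonnegative solution of the ACOI.
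\end{lemma}

\begin{proof}
If $h(x)=\tilde u(x)$, then $Th(x)\le T\tilde u(x)\le w+h(x)$. Otherwise $x\notin B$, and $Th(x)\le L+Tr_B(x)=h(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Put $M:=R+L_\e$ and let $\a\ge1-\e/2$. By \eqref{e:disc} and Lemma~\ref{l:level}, there is an $\e$-sustainable set $B\subseteq\{u_\a\le L_\e\}$. Going to $B$ and then acting almost optimally shows that $v_\a\le r_B+m_\a+L_\e$. By \eqref{e:tri},
\begin{equation}\label{e:ubound}
u_\a\le r_C+M .
\end{equation}
For smaller discount factors, $u_\a\le v_{1-\e/2}<\infty$. This proves Assumption (\textbf{B})(ii).

Now suppose that the ACOI has a solution, and normalize it to have infimum $0$. Lemmas~\ref{l:level} and \ref{l:cut} and inequality \eqref{e:tri} give a solution $h$ with
\begin{equation}\label{e:hbound}
0\le h\le r_C+M .
\end{equation}
We shall iterate $T$ starting from $h$. The main step is to bound the iterates from below.

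Let $\phi$ be a $\delta$-selector for $h$ with $\delta\le\e/2$, and let $\tau:=\tau_C$. By \eqref{e:disc} and \eqref{e:ubound},
\[
u_\a(x)\le\E_x^\phi\sum_{t<\tau\wedge n}(c(x_t,a_t)-\rho_\a)+M+\E_x^\phi[r_C(x_n)I_{\{\tau>n\}}].
\]
The last term is at most $\E_x^\phi\sum_{n\le t<\tau}c(x_t,a_t)$, which tends to $0$ by Lemma~\ref{l:return}. Let $n\to\infty$, apply that lemma again, and let $\delta\to0$. This gives
\[
u_\a\le h+M+\theta_\a(h+1),\qquad\theta_\a:=(w-\rho_\a)K_\e .
\]
Since $c\ge0$, this inequality and \eqref{e:disc} imply, for every $n$,
\[
n\rho_\a\le T^nu_\a\le(1+\theta_\a)T^nh+M+\theta_\a .
\]
Letting $\a\uparrow1$, we find that $h_n:=T^nh-nw\ge-M$. The ACOI implies that $h_n$ is nonincreasing in $n$. Its limit $u$ is real-valued and l.s.a., and $u\ge-M$. From $Tu\le Th_n=w+h_{n+1}$ we get $Tu\le w+u$.

Lemma~\ref{l:return}, applied to the solution $u+M$, and \eqref{e:hbound} give $h\le M+K_\e(u+M+1)$. Hence $Qu(x,a)<\infty$ implies $Qh(x,a)<\infty$. For such a pair $(x,a)$, dominated convergence in $w+h_{n+1}(x)\le c(x,a)+Qh_n(x,a)$ yields $w+u(x)\le c(x,a)+Qu(x,a)$. For all other pairs this inequality is trivial. Thus $w+u=Tu$.
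\end{proof}

We turn to statement (ii). The idea is to build a neutral perturbation whose expected total is infinite under every policy. This alone does not contradict the ACOI, since the expected partial sums of $c-w$ may tend to $-\infty$ and absorb the extra cost. The next lemma removes this possibility by a preliminary neutral perturbation.

\begin{lemma}\label{l:obstacle}
Let the ACOI hold for $c$, and let $\theta>0$. There are a real-valued l.s.a.\ function $g$, bounded below, and a Borel function $\sigma:\X\to[0,\theta]$ such that
\begin{enumerate}[(i)]
\item $g\le h$ for every nonnegative solution $h$ of the ACOI for $c$;
\item $w+g\le\sigma+Tg$;
\item $w(c+\sigma)=w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\a_j\uparrow1$ with $w-\rho_{\a_j}\le\theta$, and put $z_j:=v_{\a_j}-w/(1-\a_j)$. By \eqref{e:greedy}, $z_j\le h$ for every nonnegative solution $h$. By \eqref{e:disc}, $w-\theta+z_j\le Tz_j$. The function $g_0:=\sup_jz_j$ inherits both properties, and $g_0\ge-N$, where $N:=w/(1-\a_1)$. Define
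\[
g_{n+1}:=\max\{g_0,Tg_n-w\}=Tg_n-w+\sigma_n,\qquad\sigma_n:=(g_0+w-Tg_n)^+ .
\]
By induction, $g_n\le g_{n+1}\le h$ for every nonnegative solution $h$. Hence $g_n$ increases to a function $g$ satisfying (i). The functions $\sigma_n$ take values in $[0,\theta]$ and decrease to a universally measurable function $\sigma_\infty$. Therefore
\begin{equation}\label{e:obs}
w+g\le\sigma_\infty+Tg,\qquad \sigma_\infty+Tg_n\le w+g_{n+1}\quad(n\ge0).
\end{equation}

Fix $y\in\X$ and $\a=\a_j$, and choose $n\ge1$ with $\a^n\le1-\a$. Let $\pi$ use a $1/n$-selector for $g_{n-t-1}$ at each time $t<n$, and then switch to a policy that is $1$-optimal for the discount factor $\a$. The functions $g_k+N$ are nonnegative, so the second inequality in \eqref{e:obs} gives
\[
\E_y^\pi\Big[\sum_{t<n}\a^t(c+\sigma_\infty)(x_t,a_t)+\a^n(g_0(x_n)+N)\Big]\le g(y)+N+1+w\,\frac{1-\a^n}{1-\a}.
\]
Since $v_\a\le g_0+w/(1-\a)$, we also have
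\[
\E_y^\pi\sum_{t\ge n}\a^t(c+\sigma_\infty)(x_t,a_t)\le\a^n\Big(\E_y^\pi g_0(x_n)+1+\frac{w+\theta}{1-\a}\Big).
\]
Thus the occupation measure $\mu_j$ of $(\a_j,y,\pi)$ satisfies
\[
\mu_j(c+\sigma_\infty)\le w+(1-\a_j)(g(y)+N+2+\theta).
\]
As $\mu_j(c)\ge\rho_{\a_j}$, the sequence $\{\mu_j\}$ is minimizing and $\mu_j(\sigma_\infty)\to0$. Choose a Borel function $\sigma$ with $\sigma_\infty\le\sigma\le\theta$ that equals $\sigma_\infty$ almost everywhere for $\sum_j2^{-j}\mu_j$. Then (ii) follows from \eqref{e:obs}, and (iii) from \eqref{e:neutral}.
\end{proof}

\begin{lemma}\label{l:doeblin}
Under Assumption (\textbf{N}) there are a probability measure $\nu$ on $\X$ and $\e_0\in(0,1)$ such that
\begin{equation}\label{e:doeblin}
\nu(B)>\e_0\quad\text{for every $\e_0$-sustainable set }B.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no such pair exists. Choose inductively $2^{-k}$-sustainable sets $B_k$, $k\ge1$, with witnesses $\mu_k$, such that $\mu_j(B_k)\le2^{-k}$ for $j<k$. This is possible because \eqref{e:doeblin} fails when $\e_0=2^{-k}/k$ and $\nu$ is the average of the state marginals of $\mu_1,\dots,\mu_{k-1}$.

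Let $\kappa(x)$ be the largest $k$ with $x\in B_k$, and let $\kappa(x):=1$ if there is no largest such $k$. Then $\mu_k(\kappa=k)\ge1-2^{1-k}$, so $\mu_k(1/\kappa)\to0$. Put $\theta:=\eta/4$ and $c':=c+\theta/\kappa$. By \eqref{e:neutral} and Assumption (\textbf{N}), $w(c')=w$ and the ACOI holds for $c'$. Let $g$ and $\sigma$ be given by Lemma~\ref{l:obstacle} for $c'$ and $\theta$.

Since $w(c'+\sigma)=w$, there is a minimizing sequence $\{\lambda_j\}$ for $c$ with $\lambda_j(1/\kappa)\to0$ and $\lambda_j(\sigma)\to0$. In particular, $\lambda_j(\kappa<n)\to0$ for every $n$. After passing to a subsequence, we can find integers $1=n_1<n_2<\cdots$ with $\lambda_j(n_j\le\kappa<n_{j+1})\ge1-1/j$. Set $b(x):=j$ if $n_j\le\kappa(x)<n_{j+1}$, and
\[
e(x,a):=q(\{y:b(y)>b(x)\}\,|\,x,a).
\]
If $b(x_{t+1})>b(x_t)$, then at least one of these two numbers differs from $j$. Hence $\lambda_j(e)\le(1+1/\beta_j)/j\to0$, where $\beta_j$ is the discount factor of $\lambda_j$. Define
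\[
c'':=c'+\sigma+\theta(1/\kappa+e).
\]
Then $c''-c\in\F_\eta$ and $\lambda_j(c''-c)\to0$, so this perturbation is neutral. By Assumption (\textbf{N}), the ACOI for $c''$ has a solution $h\ge0$. As $c''\ge c'$ and $w(c'')=w(c')$, the function $h$ also solves the ACOI for $c'$. Therefore $d:=h-g\ge0$.

Let $\pi$ use, at time $t$, a $2^{-t}$-selector for $h$ and the cost $c''$. Along this policy,
\[
c''+Qh\le w+h+2^{-t},\qquad w+g\le c'+\sigma+Qg,
\]
and all terms have finite expectations. Adding the two inequalities gives
\[
\theta\,\E_x^\pi[1/\kappa(x_t)+e(x_t,a_t)]+\E_x^\pi d(x_{t+1})\le\E_x^\pi d(x_t)+2^{-t}.
\]
Consequently,
\[
\sum_t\E_x^\pi[1/\kappa(x_t)]<\infty,\qquad\sum_t\PR_x^\pi\big(b(x_{t+1})>b(x_t)\big)<\infty .
\]
The first bound implies that $\kappa(x_t)\to\infty$, and hence $b(x_t)\to\infty$, almost surely. The second implies that $b(x_t)$ increases only finitely many times almost surely. This is a contradiction.
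\end{proof}

The last lemma shows that, under \eqref{e:doeblin}, a failure of Assumption (\textbf{A}) can be detected from one initial state.

\begin{lemma}\label{l:point}
Let \eqref{e:doeblin} hold, let $h\ge0$ solve the ACOI, and suppose that Assumption (\textbf{A}) fails. Then there are $x\in\X$, an infinite set $J$ of integers $k\ge2$, and $1/k$-sustainable sets $B_k$, $k\in J$, such that for all policies $\pi$, all $t\ge0$, and all $k\in J$,
\begin{equation}\label{e:bad}
k\,\PR_x^\pi(x_t\in B_k)\le\E_x^\pi\Big[\sum_{i<t}c(x_i,a_i)+h(x_t)\Big]+2 .
\end{equation}
\end{lemma}

\begin{proof}
For a Borel set $B$ and an integer $n$, consider the analytic set
\[
G(B,n):=\{x:\ T^t(h+2-nI_B)(x)<0\text{ for some }t\ge0\}.
\]
Suppose that, for some $n\ge1/\e_0$, every $1/n$-sustainable set $B$ satisfies $\nu(G(B,n))\ge1-\e_0$. We show that Assumption (\textbf{A}) then holds.

Fix such a set $B$ and a Borel set $G\subseteq G(B,n)$ with $\nu(G)\ge1-\e_0$. By \eqref{e:doeblin}, $G$ intersects every $\e_0$-sustainable set. By Lemma~\ref{l:return}, a stationary policy $\phi$ reaches $G$ from each state $y$ at expected cost at most $K(h(y)+1)$, where $K:=K_{\e_0}$.

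For $z\in G$, let $t=t(z)$ be the least integer with $T^t(h+2-nI_B)(z)<0$. Using selectors with total error at most $1$, we obtain a $t$-step policy from $z$ with
\[
\E\Big[\sum_{i<t}c(x_i,a_i)+h(x_t)\Big]+1<n\,\PR(x_t\in B).
\]
Call these $t$ steps a trial. A trial ends in $B$ with probability greater than $1/n$, and the expectation on the left is less than $n$.

Now follow $\phi$ until $G$ is reached and make a trial. If it does not end in $B$, return to $G$ by $\phi$ and repeat. The expected number of trials is at most $n$. Given the past, a trial and the subsequent return have expected cost at most $n+K(n+1)$. Hence
\[
r_B\le K(h+1)+n\big(n+K(n+1)\big)
\]
for every $1/n$-sustainable set $B$. Choose a Borel set $C$ with $\nu(C)\ge1-\e_0$ on which $h$ is bounded. By \eqref{e:doeblin}, Lemma~\ref{l:return}, and the last bound, Assumption (\textbf{A}) holds with this $C$ and $\e=1/n$.

Since Assumption (\textbf{A}) fails, for each $k\ge1/\e_0$ there is a $1/k$-sustainable set $B_k$ with $\nu(\X\setminus G(B_k,k))>\e_0$. Some state $x$ therefore lies outside $G(B_k,k)$ for infinitely many $k$. For these $k$, \eqref{e:bad} follows from the inequality $T^tu(x)\le\E_x^\pi[\sum_{i<t}c(x_i,a_i)+u(x_t)]$ with $u=h+2-kI_{B_k}$.
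\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Take $\nu$ and $\e_0$ from Lemma~\ref{l:doeblin}. Take a nonnegative solution of the ACOI and a Borel set $C$ with $\nu(C)\ge1-\e_0$ on which this solution is bounded by a constant $L$. Lemmas~\ref{l:return} and \ref{l:cut} give a solution $h\ge0$ such that
\begin{equation}\label{e:small}
h\le L+r_C\le L+K_{\e_0}(h'+1)
\end{equation}
for every nonnegative solution $h'$ of the ACOI for $c$.

Suppose that Assumption (\textbf{A}) fails, and apply Lemma~\ref{l:point} to $h$. Choose $\a_j\uparrow1$ and $k_j\in J$ so that
\[
(w-\rho_{\a_j})+(1-\a_j)\le j^{-2},\qquad k_j\ge2^j/(1-\a_j).
\]
Define the Borel function $d(y):=\inf(\{1\}\cup\{1/j:y\in B_{k_j}\})$. The witnesses for the sets $B_{k_j}$ form a minimizing sequence, and the integral of $d$ with respect to the $j$th witness is at most $1/j+1/k_j$. Thus $\eta d$ is neutral. By Assumption (\textbf{N}), the ACOI for $c+\eta d$ has a solution $h'\ge0$, which also solves the ACOI for $c$.

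Let $\pi$ be the policy in \eqref{e:greedy} for the cost $c+\eta d$, the solution $h'$, and $\delta=1$. By \eqref{e:greedy} and \eqref{e:small}, the right-hand side of \eqref{e:bad} is at most $N(t+1)$ for a constant $N$. Let $\mu_j$ be the occupation measure of $(\a_j,x,\pi)$. For $i>j$,
\[
\mu_j(B_{k_i})\le\frac{N}{(1-\a_j)k_i}\le N2^{-i}.
\]
Since $d\ge1/j$ outside $\bigcup_{i>j}B_{k_i}$, it follows that $\mu_j(d)\ge(1-N2^{-j})/j$. On the other hand, the second inequality in \eqref{e:greedy} gives
\[
\eta\mu_j(d)=\mu_j(c+\eta d)-\mu_j(c)\le w+(1-\a_j)(h'(x)+1)-\rho_{\a_j}\le\frac{h'(x)+1}{j^2}.
\]
These bounds are incompatible for large $j$. Hence Assumption (\textbf{A}) holds. Assumption (\textbf{N}) includes the ACOI for $c$, so statement (i) now yields the ACOE.
\end{proof}

The perturbations in Theorem~\ref{t:main} cannot be restricted to continuous or lower semicontinuous functions. This is shown by the following modification of the example in \cite{CC91}.

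\begin{example}\rm
Let $\X=\{0,1,\dots\}\cup\{\infty\}$ be the one-point compactification of the nonnegative integers, and let $\A=\X\cup\{*\}$, where $*$ is isolated. The action $*$ moves each finite $i\ge1$ to $i-1$, fixes $\infty$, and moves $0$ to $i\ge1$ with probability $p_i=1/(i(i+1))$. It costs $1$ at the state $0$ and $2$ elsewhere. An action $j\in\X$ moves the system to $j$. It costs $3$ at the states $0$ and $\infty$, and $+\infty$ elsewhere.

Let $f$ be bounded and lower semicontinuous. Then $c+f$ satisfies Assumption (\textbf{W*}). It satisfies Assumption (\textbf{B}) because every state can be reached from a finite state $i$ in $i+1$ steps, and from $\infty$ in one step. Hence the ACOI holds for $c+f$.

Under any policy, the expected discounted number of uses of $*$ at $0$ is at most $(1-\sum_ip_i\a^{i+1})^{-1}$, provided that the policy has finite discounted cost. This bound is $o(1/(1-\a))$ because $\sum_iip_i=\infty$. Staying at $\infty$ costs $2$ per step, so $w(c)=2$. A solution of the ACOE for $c$ would satisfy $u(i)=u(0)$ for all finite $i$, and then $2+u(0)\le1+u(0)$. Thus the ACOE does not hold for $c$.
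\end{example}

\section{Setwise continuous transition probabilities}\label{s:set}

This section uses the standard assumption for setwise continuous models.

\begin{assumption}[\textbf{S*}]
For each $x\in\X$, the function $c(x,\cdot)$ is inf-compact, and $q(B|x,\cdot)$ is continuous on $\{a:c(x,a)<\infty\}$ for every Borel set $B$.
\end{assumption}

Perturbations from $\F_\eta$ preserve Assumption (\textbf{S*}), since they are bounded and continuous in the feasible actions. The next condition combines a Doeblin-type property of nearly optimal behavior with reachability at finite cost.

\begin{assumption}[\textbf{D}]
There are a probability measure $\nu$ on $\X$ and $\delta>0$ such that, for all Borel sets $B$,
\begin{enumerate}[(i)]
\item if $\nu(B)<\delta$, then $w(c+I_{\X\setminus B})>w(c)$;
\item if $\nu(B)>0$, then $r_B(x)<\infty$ for all $x\in\X$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:set}
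Under Assumption (\textbf{S*}) the following statements are equivalent.
\begin{enumerate}[(a)]
\item For some $\eta>0$, the ACOE holds for $c+f$ for all $f\in\F_\eta$.
\item For some $\eta>0$, the ACOI holds for $c+f$ for all $f\in\F_\eta$.
\item For some $\eta>0$, Assumption (\textbf{B})(ii) holds for $c+f$ for all $f\in\F_\eta$.
\item Assumption (\textbf{N}) holds.
\item Assumption (\textbf{A}) holds.
\item Assumption (\textbf{D}) holds.
\end{enumerate}
In each equation in (a), the infimum is attained by a stationary policy, and this policy is average-cost optimal.
\end{theorem}

\begin{proof}
We use Fatou's lemma for setwise converging measures \cite[p.~231]{Roy}: if $p_k\to p$ setwise and $u_k\ge0$, then $\int\liminf_ku_k\,dp\le\liminf_k\int u_k\,dp_k$. It applies to universally measurable functions, since only countably many measures are involved. For nonnegative l.s.a.\ functions $u_k$ it gives
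\begin{equation}\label{e:fatou}
T(\liminf_ku_k)\le\liminf_kTu_k .
\end{equation}
Indeed, suppose that the right-hand side is finite at $x$, and pass to a subsequence realizing it. Almost minimizing actions lie in a compact sublevel set of $c(x,\cdot)$, so a further subsequence of them converges. Fatou's lemma and the lower semicontinuity of $c(x,\cdot)$ then apply.

The same argument shows that the infimum in $Tu$ is attained for every l.s.a.\ $u$ bounded below. A $0$-selector for a solution of the ACOE satisfies \eqref{e:greedy} with $\delta=0$, which proves the last assertion. By \eqref{e:disc} and \eqref{e:fatou}, for any $\a_k\uparrow1$,
\begin{equation}\label{e:tilde}
T\tilde u\le w+\tilde u,\qquad\tilde u:=\liminf_ku_{\a_k}.
\end{equation}

The implications (a)$\Rightarrow$(b)$\Rightarrow$(d) are immediate. Theorem~\ref{t:main} gives (d)$\Rightarrow$(e), inequality \eqref{e:tilde} for $c+f$ gives (c)$\Rightarrow$(b), and Corollary~\ref{c:int} gives (b)$\Rightarrow$(a).

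(e)$\Rightarrow$(c). If $|f|\le\e/4$, then $|w(c+f)-w(c)|\le\e/4$, so each $\e/2$-sustainable set for $c+f$ is $\e$-sustainable for $c$. Thus $c+f$ satisfies Assumption (\textbf{A}) with the same set $C$, and Theorem~\ref{t:main}(i) applies.

(b)$\Rightarrow$(f). Let $\nu_0$ and $\e_0$ be given by Lemma~\ref{l:doeblin}. Call a Borel set $Z$ negligible if $\mu_k(Z)\to0$ for every minimizing sequence. Finite unions of negligible sets are negligible. Choose increasing negligible sets $Z_j$ such that $\nu_0(Z_j)$ tends to the supremum of $\nu_0$ over all negligible sets. Put $Z:=\bigcup_jZ_j$, and fix $i$ with $\nu_0(Z\setminus Z_i)\le\e_0/2$.

If $B$ is sustainable, then so is $B\setminus Z_i$, and hence $\nu_0(B\setminus Z)\ge\e_0/2$. This applies in particular to $B=\X$. Thus $\nu:=\nu_0(\,\cdot\,|\,\X\setminus Z)$ satisfies Assumption (\textbf{D})(i) with $\delta=\e_0/2$.

Let $\nu(B)>0$. Then $B$ is not negligible, since otherwise the sets $Z_j\cup B$ would contradict the choice of the $Z_j$. So some minimizing sequence satisfies $\mu_k(B)\ge\gamma>0$, and the cost $\tilde c:=c+\eta I_{\X\setminus B}$ satisfies $w(\tilde c)\le w+\eta(1-\gamma)$. If $\X\setminus B$ is $\e$-sustainable for $\tilde c$ with witness $\mu$, then
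\[
\rho_{1-\e}+\eta(1-\e)\le\mu(\tilde c)\le w+\eta(1-\gamma)+\e .
\]
This is impossible for small $\e$. For such $\e$, the set $B$ intersects every $\e$-sustainable set for $\tilde c$. The ACOI holds for $\tilde c$ by (b). Lemma~\ref{l:return} for $\tilde c$ and the inequality $c\le\tilde c$ show that $r_B$ is finite.

(f)$\Rightarrow$(e). First, \eqref{e:doeblin} holds for some $\e_0$. Otherwise there are $\e_k$-sustainable sets of $\nu$-measure at most $\e_k$, where $\sum_k\e_k<\delta$. Their union is sustainable, contrary to Assumption (\textbf{D})(i).

Next, take $\a_k\uparrow1$ with $\a_k\ge1-\e_0/2$, and put $L:=L_{\e_0}$. By Lemma~\ref{l:level}, each set $\{u_{\a_k}\le L\}$ contains a Borel set of $\nu$-measure greater than $\e_0$. The upper limit $B$ of these Borel sets satisfies $\nu(B)\ge\e_0$, and $\tilde u\le L$ on $B$. By Assumption (\textbf{D})(ii), \eqref{e:tilde}, and Lemma~\ref{l:cut}, the ACOI has a solution $h$ with $0\le h\le L+r_B$.

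Suppose that Assumption (\textbf{A}) fails. Take $x$, $J$, and $B_k$ from Lemma~\ref{l:point}, and thin out $J$ so that $\sum_{k\in J}1/k<\infty$. The set $B':=\limsup_{k\in J}B_k$ satisfies $\nu(B')\ge\e_0$. Choose a Borel set $S\subseteq B'$ with $\nu(S)>0$ on which $r_B$ is bounded. By \eqref{e:tri}, $h\le N+r_S$ for a constant $N$.

Let $\pi$ reach $S$ from $x$ at finite expected cost and then follow a $1$-selector for $h$. We have $h\le N$ on $S$, and
\[
\E_x^\pi[h(x_t)I_{\{\tau_S>t\}}]\le N+\E_x^\pi\sum_{i<\tau_S}c(x_i,a_i)<\infty .
\]
Hence the right-hand side of \eqref{e:bad} is finite for each $t$. By the Borel--Cantelli lemma, $\PR_x^\pi(x_t\in B')=0$ for all $t$. This contradicts the fact that $\pi$ reaches $S$.
\end{proof}

For countable models the criterion becomes a familiar one. Conditions that keep optimal behavior from escaping to infinity, together with reachability, are classical sufficient conditions; see Borkar~\cite{Bor}, Cavazos-Cadena~\cite{CCK}, and Sennott~\cite{Sen}. In the following form they are also necessary.

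\begin{corollary}
Let $\X$ be countable and let Assumption (\textbf{S*}) hold. The ACOE holds for $c+f$ for all $f$ in some $\F_\eta$ if and only if there is a finite set $C\subseteq\X$ such that $w(c+I_C)>w(c)$ and each state of $C$ can be reached from every state at finite expected cost.
\end{corollary}

\begin{proof}
Given such a set $C$, Assumption (\textbf{D}) holds with the uniform distribution on $C$ and $\delta=1/|C|$. Conversely, under Assumption (\textbf{D}), take a finite set $C$ of states of positive $\nu$-measure with $\nu(\X\setminus C)<\delta$.
\end{proof}

\section{Inventory control problem}\label{s:inv}

Consider $d$ products with backorders. Either $\X=\R^d$ and $\A=\R_+^d$, or $\X=\Z^d$ and $\A=\Z_+^d$. The inventory levels satisfy
\[
x_{t+1}=x_t+a_t-D_{t+1},
\]
where the demands $D_t$ are independent copies of an $\A$-valued vector $D$. We assume that $\E|D|<\infty$ and that each coordinate of $D$ is positive with positive probability. The coordinates may be dependent. The one-step cost is
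\[
c(x,a)=k(a)+H(x+a),
\]
where $k$ and $H$ are nonnegative inf-compact functions, $k(a)\le\bar k(1+|a|)$ for a constant $\bar k$, and $H$ is bounded on bounded sets. Neither function has to be convex. The ordering cost $k$ may include joint and individual setup costs. The problem studied in \cite{FL} is the case in which $d=1$, $k$ is a setup cost plus a linear cost, and $H$ is convex.

\begin{theorem}
The following statements hold for this problem.
\begin{enumerate}[(i)]
\item The ACOE holds for $c+f$ for every bounded lower semicontinuous function $f$ on $\X\times\A$.
\item Let $\X=\Z^d$, or let $\X=\R^d$ and $D$ have a density. Then, for all $\eta>0$ and $f\in\F_\eta$, the ACOE holds for $c+f$, and a stationary optimal policy attains the infimum in it.
\item Let $\X=\R^d$, let $D$ take countably many values, and let $H$ be uniformly continuous. Then for every $\eta>0$ there is a neutral $f\in\F_\eta$ such that the ACOI does not hold for $c+f$.
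\end{enumerate}
\end{theorem}

\begin{proof}
We first verify Assumption (\textbf{A}), with $\e=1/8$, for $\tilde c:=c+f$, where $f$ is any bounded Borel function. Starting from $0$ and always ordering up to $0$ has finite average cost, so Assumption (\textbf{B})(i) holds. By Markov's inequality, there is a compact sublevel set $Y$ of $H$ such that $\mu(x+a\notin Y)\le1/8$ whenever $\mu(\tilde c)\le w(\tilde c)+\e$. Choose a ball $C$ in $\X$ with $\PR(y-D\in C)>1/2$ for all $y\in Y$.

Let $B$ be $\e$-sustainable, with a witness $\mu$ whose discount factor is $\a$. Put $p(y):=\PR(y-D\in B)$. Then
\[
\frac78\le\mu(B)\le(1-\a)+\int p(x+a)\,\mu(dx,da)\le\frac14+\sup_{y\in Y}p(y).
\]
Hence $p(y)>1/2$ for some $y\in Y$. In particular, $B$ intersects $C$.

Use the base-stock policy $a_t=(y-x_t)^+$ from the state $x$; all operations and inequalities are coordinatewise. The levels $y_t:=x_t+a_t$ satisfy $y\le y_t\le x\vee y$, and $a_t\le D_t$ for $t\ge1$. Moreover, $y_t=y$ as soon as $D_1+\dots+D_t\ge(x-y)^+$. The expectation of the first such time is bounded for $y\in Y$ and $x$ in a bounded set. From then on, each step leads to $B$ with conditional probability greater than $1/2$. Thus $\E\tau_B$ is bounded for these $x$ and $y$. Since $H(y_t)$ is bounded and Wald's identity gives $\E\sum_{t=1}^{\tau_B}|D_t|=\E|D|\,\E\tau_B$, the function $r_B$ is bounded on bounded sets, uniformly in $B$. The same argument applies to $r_C$. This proves Assumption (\textbf{A}).

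(i) The cost $c+f$ satisfies Assumption (\textbf{W*}), and it satisfies Assumption (\textbf{B}) by Theorem~\ref{t:main}(i). Hence the ACOI holds by \cite{FKZ}, and Theorem~\ref{t:main}(i) gives the ACOE.

(ii) Assumption (\textbf{S*}) holds for $c+f$, because either $\A$ is discrete or the translates of the density of $D$ are continuous in $L^1$. Apply Theorem~\ref{t:set} to $c+f$.

(iii) Take a minimizing sequence generated by nonrandomized policies. Its state marginals are carried by a countable set $B$, which is therefore sustainable. Shift the initial states by $z$ and place the same orders. By the uniform continuity of $H$, for each $\e$ the set $B+z$ is $\e$-sustainable for all sufficiently small $z$. Since $B-B$ is countable, infinitely many of these translates are pairwise disjoint. Thus \eqref{e:doeblin} holds for no pair $(\nu,\e_0)$. By Lemma~\ref{l:doeblin}, Assumption (\textbf{N}) fails.
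\end{proof}

Statement (i) does not assert that the solution is continuous or that the infimum is attained; for the single-product convex problem both properties are proved in \cite{FL}. Statements (i) and (iii) together show that Assumption (\textbf{N}) is not necessary for the ACOE at a single cost function, and that Assumption (\textbf{S*}) in Theorem~\ref{t:set} cannot be replaced by Assumption (\textbf{W*}).

\end{document}
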